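# A Converse Theorem for Direct Adaptive Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct adaptation laws, including those built on contraction metrics, are derived from a distance-like function. This work shows that a broad class of laws can arise in no other way. The class consists of smooth laws for $p\ge2$ parameters that stop when the regressor vanishes and have an invertible gain at a stabilized, linearly controllable operating point. Suppose such a law keeps the estimate bounded and drives the error to zero for every parameter vector in $\mathbb R^p$ and every bounded time-varying regressor $\varphi$. Then, on the states that can be reached from and returned to the operating point, it must be
$$\dot{\hat\theta}=-[\nabla^2\psi(\hat\theta)]^{-1}\varphi\,y .$$
Here $\psi$ is strictly convex, and $y$ is the derivative, along the uncertain directions, of a storage function for the nominal closed loop. The control law need not be of certainty equivalence type. When it is, and the error system is controllable, the conditions become necessary and sufficient. For fully actuated plants, a globally tracking nominal policy must moreover be nonexpanding in a nonzero positive semidefinite metric. Examples show that several plausible modifications of the gradient law fail.

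## I. Introduction

Since the Lyapunov redesign of Parks [2], direct adaptive controllers have followed one pattern. A function $V$ is found for the nominal closed loop, its derivative along the input is multiplied by the regressor, and the product is integrated. The speed-gradient method [3], adaptive robot control [4] and adaptive control Lyapunov functions [5] all proceed this way. More recently, the constant adaptation gain has been replaced by the inverse Hessian of a convex potential [6], [7].

The hard step is finding $V$. Lopez and Slotine [1] addressed it with control contraction metrics [8], which certify stability through a convex differential condition. They also proposed adding adaptation to a previously learned policy in this way. Later work treated unmatched uncertainty [9] and learned metrics [10]. The law of [1] still evaluates the gradient of a distance, at the cost of a geodesic computation in every control cycle. This raises a basic question. Is the distance function an artifact of the stability proof, or must every direct law contain one?

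Existing converse results assume part of the answer. The necessity theorem of [5] concerns controllers already certified by a Lyapunov function quadratic in the parameter error. Averaging shows that the standard gradient law can be unstable on linear error models that are not positive real [11]. Converse passivity theorems [12]–[14] start from a given output and test it against passive environments. In optimization, the distinction between Hessian and general Riemannian gains is examined in [15]. None of these derives the form of an adaptation law from the fact that it works.

**Statement of contributions:** This work derives that form from boundedness and convergence alone, for smooth laws with $p\ge2$ parameters that satisfy Assumptions 1 and 2 and work for all parameters and all bounded regressors.

- On the controllable set, such a law is linear in the regressor, its gain is an inverse Hessian, and its error signal is the input derivative of a storage function (Theorem 1).
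- For certainty equivalence control of a controllable error system, these laws are characterized exactly (Theorem 2). The characterization is false for $p=1$.
- For globally tracking policies, the storage function is a nonnegative function of state and reference. Under full actuation its Hessian is a semidefinite metric in which the policy is nonexpanding (Theorem 3).

The proof adapts Carathéodory's derivation of entropy from inaccessibility [16], with the regressor acting as an adversarial input. The storage function is the required supply of Willems [17].

## II. Problem Formulation & Preliminaries

The motivating case is the plant with matched uncertainty and its reference,
$$\dot x=f(x)+B(x)[u-\varphi^\top\theta],\qquad \dot x_d=f(x_d)+B(x_d)u_d, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, unknown $\theta\in\mathbb R^p$ and a measured regressor $\varphi(t)\in\mathbb R^{p\times m}$. The controller is
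$$u=\kappa(x,x_d,u_d,\hat\theta,\varphi),\qquad \dot{\hat\theta}=\tau(x,x_d,u_d,\hat\theta,\varphi). \tag{2}$$
This is the structure sought in [1], with the dependence on the regressor displayed. With $\tilde\theta=\hat\theta-\theta$, the closed loop is an instance of
$$\dot z=F(z,\hat\theta,\varphi,d)+G(z)\varphi^\top\tilde\theta,\qquad \dot{\hat\theta}=\tau(z,\hat\theta,\varphi,d). \tag{3}$$
Here $z$ lies in an open set $U\ni0$, $d$ is an exogenous input that may be absent, and $e(z)$ is the error. All maps are $C^\infty$.

For (1)–(2), take $z=(x,x_d)$ and $d=u_d$, measured from an equilibrium $(x^*,u^*)$, with $e=x-x_d$ and $G=[B^\top\ 0]^\top$. Theorems 1 and 2 concern (3), in which $G$ need not be a control matrix.

**Assumption 1 (Operating point).** $e(0)=0$, and $F(0,\hat\theta,\varphi,0)=0$ for all $\hat\theta,\varphi$. For each $\hat\theta$, let $A$ and $A_d$ be the Jacobians of $F$ in $z$ and $d$ at $(0,\hat\theta,0,0)$. Then $(A,[G(0)\ A_d])$ is controllable and $(A,A_d)$ is stabilizable. If $d$ is absent, the last condition means that $A$ is Hurwitz.

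**Assumption 2 (Regular direct law).** $\tau(z,\hat\theta,0,d)=0$ and $\tau(0,\hat\theta,\varphi,0)=0$. There is $q\in\mathbb R^m$ with $\frac{\partial e}{\partial z}(0)G(0)q\ne0$ such that the *adaptation gain* $\Gamma(\hat\theta)$, defined by
$$\Gamma(\hat\theta)a=-\frac{\partial^2}{\partial s\,\partial r}\,\tau\big(sG(0)q,\ \hat\theta,\ r\,aq^\top,\ 0\big)\Big|_{s=r=0},\qquad a\in\mathbb R^p, \tag{4}$$
is invertible for every $\hat\theta\in\mathbb R^p$.

No symmetry or sign is required of $\Gamma$.

**Definition 1.** The controller is *universal* if the following holds for every $\theta\in\mathbb R^p$ and all bounded smooth signals $\varphi,d$. On each solution of (3) defined on $[0,\infty)$ whose $z$-component stays in a compact subset of $U$, the estimate $\hat\theta$ is bounded and $e(z(t))\to0$.

**Remark 1.** The word refers here to the regressor, unlike in [9]. Definition 1 asks for no rate, no uniformity and no Lyapunov stability, and it ignores solutions with unbounded state. This makes the necessity results stronger.

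For fixed $\hat\theta$, the *frozen system* is
$$\dot z=F(z,\hat\theta,0,d)+G(z)v, \tag{5}$$
with piecewise continuous inputs $v,d$. For $v=0$ it is the nominal closed loop. A *cycle* is a trajectory of (5) in $U$ from $0$ to $0$. The *controllable set* $\mathcal C(\hat\theta)$ is the union of all cycles. It is open, as shown in the Appendix.

**Definition 2.** A *storage function* for (5) with output $y$ is an upper semicontinuous $V:\mathcal C(\hat\theta)\to\mathbb R$ with $V(0)=0$ and
$$V(z(t_1))-V(z(t_0))\le\int_{t_0}^{t_1}y^\top v\,dt \tag{6}$$
along all trajectories in $\mathcal C(\hat\theta)$. The integral is called the *supply*.

Besides Brouwer's fixed point theorem, three classical facts are used.

- *Poincaré–Miranda.* A continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if, for each $i$, its $i$th component has opposite signs on the $i$th pair of faces.
- *Chow* [18]. If a one-form satisfies $\Omega\wedge d\Omega\ne0$ throughout a ball, then any two points of the ball are joined within it by a piecewise smooth curve on which $\Omega$ vanishes.
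- *Center-stable manifold* [19]. If the Jacobian of a smooth vector field at an equilibrium has an eigenvalue with positive real part, then the points converging to that equilibrium have measure zero.

## III. Review of Gradient Adaptation

For a smooth $\psi:\mathbb R^p\to\mathbb R$, the Bregman divergence and its gradient are
$$D_\theta(\hat\theta)=\psi(\theta)-\psi(\hat\theta)-\nabla\psi(\hat\theta)^\top(\theta-\hat\theta),\qquad \nabla D_\theta=\nabla^2\psi(\hat\theta)\,\tilde\theta .$$

**Definition 3.** The function $\psi$ is a *potential* if $\nabla^2\psi\succ0$ everywhere and, for each $\theta$, $D_\theta(\hat\theta)\to\infty$ as $|\hat\theta|\to\infty$.

The natural gradient law of [6], [7] is
$$\dot{\hat\theta}=-[\nabla^2\psi(\hat\theta)]^{-1}\varphi\,y . \tag{7}$$
With $v=\varphi^\top\tilde\theta$, it gives
$$\dot D_\theta=-y^\top v. \tag{8}$$
If $F$, $y$ and $V$ do not depend on $\hat\theta$ or $\varphi$, then (6) and (8) show that $V+D_\theta$ cannot increase.

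The matched law of [1] has this form with $\psi$ quadratic. There $V$ is half the Riemannian energy of a minimizing geodesic $\gamma$ from $x_d$ to $x$, and $y=B^\top M\gamma_s(1)$. It satisfies Assumption 2 when $B(x^*)\neq0$, with $U$ the set of pairs off the cut locus. The nonlinear damping added in [1] is one example of a dependence of $F$ on $\varphi$.

## IV. Necessity of Gradient Adaptation

### A. Overview

Throughout this section, $p\ge2$ and Assumptions 1 and 2 hold. A regressor orthogonal to $\tilde\theta$ moves the estimate while contributing nothing to the mismatch $\varphi^\top\tilde\theta$. Near the operating point, such motion can be made almost reversible. If a law departs from (7), these motions can be combined into a periodic solution with nonzero error, or into an unbounded drift of the estimate.

### B. Arbitrary Control Laws

The first step separates the regressor from the state.

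**Lemma 1.** *If the controller is universal, there is a smooth $y_0:U\times\mathbb R^p\to\mathbb R^m$ such that*
$$\tau(z,\hat\theta,\varphi,d)=-\Gamma(\hat\theta)\,\varphi\,y_0(z,\hat\theta)\qquad\text{for all } z\in\mathcal C(\hat\theta)\text{ and all }\varphi,d .$$

*Proof.* See Appendix.

The next two lemmas identify the factors.

**Lemma 2.** *If the controller is universal, then for each $\hat\theta$ the frozen system with output $y_0$ has a storage function $V_0$. On every smooth curve $c:[0,1]\to\mathcal C(\hat\theta)$ with $c'=G(c)w$ and $w$ continuous,*
$$V_0(c(1))-V_0(c(0))=\int_0^1y_0^\top w\,ds. \tag{9}$$

*Proof.* See Appendix.

**Lemma 3.** *If the controller is universal, there are a potential $\psi$ and a smooth scalar $\rho(\hat\theta)>0$ such that $\rho\,\Gamma^{-1}=\nabla^2\psi$.*

*Proof.* See Appendix.

**Theorem 1.** *Let $p\ge2$, let Assumptions 1 and 2 hold, and let the controller be universal. Then there are a potential $\psi$ and a smooth output $y(z,\hat\theta)$ such that*
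$$\tau(z,\hat\theta,\varphi,d)=-[\nabla^2\psi(\hat\theta)]^{-1}\varphi\,y(z,\hat\theta)\qquad\text{for all }z\in\mathcal C(\hat\theta)\text{ and all }\varphi,d.$$
*For each $\hat\theta$, the frozen system with output $y$ has a storage function $V(\cdot,\hat\theta)$, and $y_j$ is the derivative of $V$ along the flow of the $j$th column of $G$.*

*Proof.* Combine Lemmas 1–3 with $y=\rho y_0$ and $V=\rho V_0$. ∎

**Remark 2.** Apart from Assumption 1, the dependence of $F$ on $\hat\theta$ and $\varphi$ is unrestricted. Regressor-dependent damping therefore cannot rescue a law of any other form.

### C. Certainty Equivalence

When $\kappa=k(x,x_d,u_d)+\varphi^\top\hat\theta$, the map $F$ depends only on $(z,d)$, and $\mathcal C$ does not depend on $\hat\theta$. The estimate then separates from the state completely.

**Theorem 2.** *Let $p\ge2$, let Assumptions 1 and 2 hold, let $F=F(z,d)$, and let $\mathcal C=U$. The controller is universal if and only if all of the following hold.*

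*(i) The law is (7), with a potential $\psi$ and a smooth output $y=y(z)$ independent of $\hat\theta$.*

*(ii) The frozen system with output $y$ has a storage function $V(z)$.*

*(iii) $e\to0$ on every trajectory of (5) on $[0,\infty)$ that stays in a compact subset of $U$, has bounded smooth inputs, and has bounded supply.*

*In that case $V(z)+D_\theta(\hat\theta)$ is nonincreasing along (3).*

*Proof.* See Appendix.

**Remark 3.** Condition (iii) is a detectability property of the nominal system. By Barbalat's lemma it holds whenever $\dot V\le-c|e|^2+y^\top v$ with $c>0$, as in [1].

### D. Distance Functions & Contraction Metrics

Now return to (1)–(2), with $U=\mathbb R^{2n}$. Let $k$ be the nominal policy, obtained from $\kappa$ by fixing $\hat\theta$ and setting $\varphi=0$. Let $A_{cl}(x_d,u_d)$ be the Jacobian of $f+Bk$ in $x$ at $x=x_d$. Let $\mathcal X$ be the set of plant states that can be reached from $x^*$ and steered back to it.

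**Assumption 3.** The plant's linearization at $(x^*,u^*)$ is controllable, and $\kappa=u_d+\varphi^\top\hat\theta$ whenever $x=x_d$. For each $\hat\theta$, the matrix $A_{cl}(x^*,u^*)$ is Hurwitz, and $k$ achieves $x-x_d\to0$ from every initial state along every bounded reference.

**Theorem 3.** *Let $p\ge2$, let Assumptions 2 and 3 hold, and let the controller (2) be universal. Then Theorem 1 applies with $\mathcal C=\mathcal X\times\mathcal X$. For each $\hat\theta$, the storage function can be chosen so that*
$$V(x,x_d)\ge0,\qquad V(x_d,x_d)=0,$$
*and it is nonincreasing along the nominal closed loop in $\mathcal C$, whatever the reference.*

*If, in addition, $B(x)$ is square and everywhere invertible, then*
$$V(x,x_d)=\int_0^1y(x_s,x_d)^\top B(x_s)^{-1}(x-x_d)\,ds,\qquad x_s=x_d+s(x-x_d). \tag{10}$$
*The matrix $M(x_d)=\partial_x^2V(x_d,x_d)$ is then positive semidefinite, has constant nonzero rank, and satisfies*
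$$\dot M+A_{cl}^\top M+MA_{cl}\preceq0 \tag{11}$$
*along every reference. It is positive definite if $\partial y/\partial x$ is invertible at the operating point.*

*Proof.* See Appendix.

**Remark 4.** Under full actuation, a single quadrature of the adaptation law thus recovers an explicit distance-like function. A design in this class may avoid geodesics, but it cannot avoid evaluating the gradient of such a function.

## V. Illustrative Examples

**Modified gradient laws.** Let $p=2$ and
$$\dot z=-(1+c|\varphi|^2)z+\varphi^\top\tilde\theta,\qquad e=z\in\mathbb R,\quad c\ge0. \tag{12}$$
The law $\dot{\hat\theta}=-\varphi z$ is universal. Each law below satisfies Assumption 2, and by Theorem 1 none is universal for any $c$.

| Law $\dot{\hat\theta}$ | Violated conclusion |
|---|---|
| $-\varphi z/(1+\varphi^\top\varphi)$, or $-\tanh(\varphi z)$ componentwise | Linearity in $\varphi$ |
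| $-\mathrm{diag}(1,\,1+z^2)\,\varphi z$ | The state enters only through $y$ |
| $-\mathrm{diag}(1,\,\exp(\hat\theta_1\hat\theta_2))\,\varphi z$ | $\Gamma^{-1}$ is a multiple of a Hessian |
| $-(I+\epsilon J)^{-1}\varphi z$, with $\epsilon\ne0$ and $J$ the quarter turn | Symmetry of $\Gamma$ |

For the third law, a diagonal Hessian has entries $\psi_1''(\hat\theta_1)$ and $\psi_2''(\hat\theta_2)$, whose ratio cannot be $\exp(\hat\theta_1\hat\theta_2)$. For the fourth, the failure is explicit. The signals $z\equiv1$, $\tilde\theta=(\cos(t/\epsilon),\sin(t/\epsilon))$ and $\varphi=\tilde\theta-J\tilde\theta/\epsilon$ form a solution.

**One parameter is exceptional.** Take (12) with $c=0$ and
$$\dot{\hat\theta}=-\frac{\varphi z}{1+z^2|\hat\theta|^2/2}.$$
The gain is not a product of a function of $z$ and a function of $\hat\theta$. By Theorem 2, the law is not universal for any $p\ge2$. For $p=1$, define
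$$P(\hat\theta)=\exp\int_\theta^{\hat\theta}(s-\theta)s^2\,ds,\qquad W=\tfrac12P(\hat\theta)z^2+\int_\theta^{\hat\theta}(s-\theta)P(s)\,ds .$$
Then $P\ge1$, $W\ge\frac12(z^2+\tilde\theta^2)$ and $\dot W=-Pz^2$. The law is therefore universal for $p=1$.

**A contracting policy that admits no regular law.** Consider $\dot x=u-\varphi^\top\theta$ in $\mathbb R^2$, with $p\ge2$ and the policy
$$k=u_d+\big(-I+0.9\,S(u_d)\big)(x-x_d).$$
Let $S$ be smooth and even, with $\|S\|_\infty\le1$. Let it take as values all sixteen matrices having in each row one zero and one entry $\pm1$. The policy contracts at rate $0.1$ in the maximum norm.

Suppose a universal controller satisfying Assumptions 2 and 3 had this nominal policy. Adding (11) at $u_d$ and $-u_d$ cancels $\dot M$. Hence one nonzero $M\succeq0$ satisfies $A_{cl}^\top M+MA_{cl}\preceq0$ for all sixteen matrices. Averaging over signed permutations shows that $M=I$ does too. This is false when both rows of $S$ equal $(1,0)$, since $0.9(1+\sqrt2)>2$.

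The example uses the known gap between stability under switching and quadratic stability [20]. It depends on Assumption 2. The gradient law of $V=e_1^8+e_2^8$ does work, but its gain (4) is zero.

## VI. Discussion

For regular direct laws with at least two parameters, working for every regressor forces the Lyapunov design on the controllable set. Theorem 2 shows that, under certainty equivalence, the only remaining choices are the storage function and the convex potential. Theorem 3 shows that, under full actuation, the metric hypothesis of [1] is necessary in a non-strict, semidefinite form.

The hypotheses limit the scope in several ways.

- The proofs use arbitrarily large parameters and freely varying regressors. They do not cover laws tailored to a bounded parameter set or to one function $\varphi(x)$.
- Regressor filters and least-squares identifiers, such as [21], fall outside Assumptions 1 and 2.
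- The condition that $\tau$ vanish with $\varphi$ cannot simply be dropped. Shifting the estimate by a function of the unactuated states can give an equivalent controller whose update is not of the form (7).
- Without full actuation, $V$ is only shown to be upper semicontinuous and differentiable along the input directions.

Classifying controllers with filtered regressors remains open.

## Appendix

**Conventions.** Assumptions 1 and 2 hold and $p\ge2$. The controller is universal, except in the sufficiency part of Theorem 2. Estimates are uniform on the compact sets considered. Near the operating point, Assumption 2 gives
$$|\tau|\le C|\varphi|(|z|+|d|). \tag{13}$$

A *loop* is a solution of (3) on a finite interval, with $z=0$ at both ends, whose inputs are smooth and vanish near both ends. It *carries* its initial estimate to its final one. It is *active* if $e\not\equiv0$. A family of loops is *continuous* if the final estimate depends continuously on the index. Repeating a loop periodically shows that

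**(L)** no active loop carries an estimate to itself.

If $b^\top\tilde\theta(0)=1$, the regressor $\varphi=b\,v(t)^\top$ turns (3) into
$$\dot z=F(z,\hat\theta,bv^\top,d)+\big(1+b^\top(\hat\theta-\hat\theta(0))\big)G(z)v,\qquad\dot{\hat\theta}=\tau(z,\hat\theta,bv^\top,d). \tag{14}$$
Unless stated otherwise, $b=\tilde\theta(0)/|\tilde\theta(0)|^2$. System (14) is smooth in $b$, and at $b=0$ it is the frozen system. Write $\Pi$ for the orthogonal projection onto $\tilde\theta^\perp$.

**Lemma 4.** *Let $\hat\theta(0)$ and $b$ range over compact sets. For $z_0$ near $0$, there are smooth inputs $(v,d)$ supported in $(0,1)$ that steer (14) from $z_0$ to $z(1)=0$. They depend smoothly on $(z_0,\hat\theta(0),b)$. The signals $z,v,d$ are $O(|z_0|)$, and the estimate moves by $O(|b||z_0|^2)$.*

*Proof.* Put $\bar B=[G(0)\ A_d]$. Use the inputs $\chi(t)\bar B^\top \exp(A^\top(1-t))\ell$, where $\chi\ge0$ is a fixed bump function. For $z_0=0$ and $\ell=0$ the solution is constant. The derivatives of $F$ in $\hat\theta$ and $\varphi$ vanish along it. Hence $\partial z(1)/\partial\ell$ is the $\chi$-weighted controllability Gramian, which is invertible. The implicit function theorem and (13) give the claims. ∎

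Lemma 4 does not use universality, and it also holds in reversed time. At $b=0$ it shows that $\mathcal C(\hat\theta)$ contains a neighborhood of $0$, locally uniformly in $\hat\theta$. Continuous dependence on initial conditions then shows that $\mathcal C(\hat\theta)$ is open.

Each loop below is built from prescribed bounded inputs followed by the return in Lemma 4. When prescribed inputs are described as piecewise continuous, they are to be cut off and mollified before the return is applied. This changes the solution by an arbitrarily small amount, uniformly and continuously in the index.

Fix a closed ball about $0$ in $U$. A loop is *small* if $z$ stays in this ball, $|\varphi|,|d|\le1$, and it lasts at least one time unit. A set of triples $(\theta,\hat\theta,X)$ with $\hat\theta\ne\theta$ is *attainable* if the following holds on each compact subset. For all small $h>0$, a continuous family of small active loops carries $\hat\theta$ to $\hat\theta+hX+o(h)$.

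Concatenating such loops is Euler's method with local error $o(h)$, which gives the following principle.

**(E)** Consider a compact continuous family of initial value problems $\hat\theta'=X(s,\hat\theta)$ on $[0,1]$, smooth in $\hat\theta$ and piecewise smooth in $s$ with fixed breakpoints. Suppose the fields take values in an attainable set and the solutions exist and avoid $\theta$. Then their endpoints are uniformly approximated by continuous families of small active loops.

**Lemma 5.** *The triples $(\theta,\hat\theta,\Gamma(\hat\theta)a)$ with $\tilde\theta\neq0$ and $a^\top\tilde\theta=0$ are attainable.*

*Proof.* Let $\eta=h^{1/5}$. First apply to (14) $\eta^3$ times the Gramian input that steers the linearization from $0$ to $G(0)q$. Then $z=\eta^3G(0)q+O(\eta^6)$, so $e(z)\ne0$. By (13), the estimate has moved by $O(\eta^6)$.

Next apply $\varphi=-\eta\,aq^\top$ and $d=0$ for a time $\eta$. Let $\Delta$ be the total displacement of the estimate. Since $a$ is orthogonal to the initial parameter error,
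$$|\dot z|\le C|z|+C\eta|\Delta|,\qquad|\dot\Delta|\le C\eta|z| .$$
So $z=\eta^3G(0)q+O(\eta^4)$ and $\Delta=O(\eta^5)$ throughout this stage. By (4) and Taylor's theorem, $\tau=\eta^4\Gamma a+O(\eta^5)$.

Finally return by Lemma 4, which moves the estimate by $O(\eta^6)$. The total displacement is $h\Gamma a+O(h^{6/5})$. ∎

**Lemma 6.** *Fix $\hat\theta_0$, $R\ge1$ and a continuous path of unit vectors $\xi(\sigma)$, $\sigma\in[0,1]$. Put $\Gamma_0=\Gamma(\hat\theta_0)$. For small $\beta>0$, no continuous family of loops with parameters $\theta=\hat\theta_0-\xi(\sigma)/\beta$ carries $\hat\theta_0$ to $\hat\theta_0+\beta\Gamma_0\zeta(\sigma)$ with*
$$|\zeta(\sigma)|\le R,\qquad\xi(0)^\top\zeta(0)\ge1/R,\qquad\xi(1)^\top\zeta(1)\le-1/R .$$

*Proof.* Suppose such a family exists. Let the columns of $E(\sigma)$ be a continuous orthonormal basis of $\xi(\sigma)^\perp$. For $c\in[-2R,2R]^{p-1}$, consider the field $\beta\,\Gamma(\hat\theta)\,\Pi E(\sigma)c$. Started at the end of the given loop, its time-one flow moves the estimate by $\beta\Gamma_0(Ec+O(\beta))$.

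By Lemma 5 and (E), active loops realize this motion to accuracy $\beta^2$, continuously in $(\sigma,c)$. The combined displacement is $\beta\Gamma_0Z$, where
$$Z(\sigma,c)=\zeta(\sigma)+E(\sigma)c+O(\beta).$$
The component $\xi^\top Z$ is positive at $\sigma=0$ and negative at $\sigma=1$. The $j$th component of $E^\top Z$ has the sign of $c_j$ when $c_j=\pm2R$. By Poincaré–Miranda, $Z$ has a zero, which contradicts (L). ∎

### Proof of Lemma 1

Fix $\hat\theta_0$ and $z_1\in\mathcal C(\hat\theta_0)$. The main claim is that, for any pairs $(\varphi_i,d_i)$, $i=1,\dots,r$, and any unit vector $\xi_0$,
$$\sum_i\varphi_i^\top\xi_0=0\quad\Longrightarrow\quad\xi_0^\top\Gamma_0^{-1}\sum_i\tau(z_1,\hat\theta_0,\varphi_i,d_i)=0. \tag{15}$$
Suppose this fails. After replacing $\xi_0$ by $-\xi_0$ if necessary, the expression on the right is positive. Since $p\ge2$, there is a path of unit vectors $\xi(\sigma)$ from $\xi_0$ to $-\xi_0$. Put
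$$\varphi_i(\sigma)=\varphi_i-\tfrac1r\,\xi\xi^\top\sum_j\varphi_j,\qquad w(\sigma)=\Gamma_0^{-1}\sum_i\tau(z_1,\hat\theta_0,\varphi_i(\sigma),d_i).$$
Then $\sum_i\varphi_i(\sigma)^\top\xi(\sigma)=0$, and $\varphi_i(0)=\varphi_i(1)=\varphi_i$. Thus $\xi^\top w$ is positive at $\sigma=0$ and negative at $\sigma=1$.

Take a cycle through $z_1$, with inputs $(v,d)$. Set $\theta=\hat\theta_0-\xi/\beta$, start at $(0,\hat\theta_0)$, and apply $\varphi=\beta\xi v^\top$ and $d$. At a time when the cycle is at $z_1$, insert a burst: apply each pair $(\varphi_i(\sigma),d_i)$ in turn for a time $\beta S/K$, and repeat this $K$ times. Then apply the remaining inputs of the cycle and return by Lemma 4.

Write $\hat\theta=\hat\theta_0+\beta\Gamma_0\zeta$. On the time scale $t/\beta$, the burst converges as $\beta\to0$ to
$$z'=G(z)\varphi_i(\sigma)^\top\xi,\qquad\zeta'=\Gamma_0^{-1}\tau(z,\hat\theta_0,\varphi_i(\sigma),d_i).$$
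The $r$ fields acting on $z$ sum to zero. So for fixed $S$, the state stays within $O(1/K)$ of $z_1$, and $\zeta$ gains $Sw(\sigma)+O(1/K)$.

Outside the burst, $z$ stays near the cycle and $\varphi=O(\beta)$. For $K$ large and then $\beta$ small, the return is therefore possible, and these parts change $\zeta$ by at most a constant independent of $S$. Hence $|\zeta(\sigma)-Sw(\sigma)|\le C$, with $C$ independent of $S$. Choosing $S$ large, then $K$ large, then $\beta$ small contradicts Lemma 6. This proves (15).

If $\sum_i\varphi_i=0$, then (15) holds for every $\xi_0$, so $\sum_i\tau(z_1,\hat\theta_0,\varphi_i,d_i)=0$. With $r=2$, this shows that $\tau$ is independent of $d$ and odd in $\varphi$. With $r=3$, it shows that $\tau$ is additive in $\varphi$. By continuity, $\tau$ is linear in $\varphi$.

Now take $r=1$ and $\varphi=a\,\mathbf e_j^\top$, where $\mathbf e_j$ is a coordinate vector of $\mathbb R^m$. By (15), the linear map $a\mapsto\Gamma_0^{-1}\tau(z_1,\hat\theta_0,a\mathbf e_j^\top,0)$ preserves every line, so it is a scalar. Call that scalar $-y_{0,j}$. Linearity gives $\tau=-\Gamma\varphi y_0$. Taking $-1/p$ times the trace of the derivative of this map at $a=0$ defines $y_{0,j}$ smoothly on all of $U\times\mathbb R^p$. ∎

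### Proof of Lemma 2

By Assumption 2 and Lemma 1,
$$y_0(0,\hat\theta)=0,\qquad q^\top\frac{\partial y_0}{\partial z}(0,\hat\theta)\,G(0)q=1 .$$

*Step 1: cycles with positive supply.* Let $\hat\theta$ range over a compact set. In the linearized frozen system, apply $v=q/t_0$ and $d=0$ for a time $t_0$. Then, for a time $T$, set $v=0$ and generate $d$ by the stabilizing linear-quadratic feedback, which is continuous in $\hat\theta$.

Apply $\varepsilon$ times these signals to (14), and return by Lemma 4. Expanding in $\varepsilon$ gives
$$\int y_0^\top v\,dt=\varepsilon^2\big(Q(\hat\theta)+O(\varepsilon)\big), \tag{16}$$
where $Q$ is continuous and independent of $b$. The first stage contributes $\frac12+O(t_0)$ to $Q$, and the second contributes nothing. The contribution of the return tends to zero as $T\to\infty$. Fix $t_0$ and $T$ so that $Q\ge\frac14$.

*Step 2: no cycle has negative supply.* Suppose one does, at $\hat\theta_0$. Follow it by $N$ copies of the cycle of Step 1, with $b=0$ and $\varepsilon=\sigma\varepsilon_0$. For $\varepsilon_0$ small and $N$ large, the total supply $\Sigma(\sigma)$ is negative at $\sigma=0$ and positive at $\sigma=1$.

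Apply these inputs to (14) with $b=\beta\xi$, for a fixed unit vector $\xi$, and return by Lemma 4. By Lemma 1, the estimate moves by $\beta\Gamma_0(-\Sigma(\sigma)\xi+o(1))$. This contradicts Lemma 6.

*Step 3: the storage function.* For $z\in\mathcal C(\hat\theta)$, let $V_0(z)$ be the infimum of the supply over trajectories from $0$ to $z$. By Step 2, it is at least minus the supply of any return trajectory. So $V_0$ is finite and $V_0(0)=0$. Concatenation gives (6).

Given a trajectory from $0$ to $z$, run its inputs backward from a nearby point $z'$. This ends near $0$, at a point reachable from $0$ with small supply by the reversed Lemma 4. Hence $V_0$ is upper semicontinuous.

For (9), apply $v=w(t/\varepsilon)/\varepsilon$ and $d=0$ on $[0,\varepsilon]$, with terminal state $c(1)$. As $\varepsilon\to0$, the initial state tends to $c(0)$ and the supply tends to $\int_0^1 y_0^\top w\,ds$. Inequality (6) and upper semicontinuity give "$\le$" in (9). Reversing the curve gives "$\ge$". ∎

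### Proof of Lemma 3

For fixed $\theta$, define the one-form
$$\omega_\theta=\tilde\theta^\top\Gamma(\hat\theta)^{-1}d\hat\theta .$$
Write $\hat\theta_0\rightsquigarrow\hat\theta_1$ if a piecewise smooth curve $c$ in $\mathbb R^p\setminus\{\theta\}$ runs from $\hat\theta_0$ to $\hat\theta_1$ with $\omega_\theta(c')\le0$ throughout and $\omega_\theta(c')<0$ at its end.

*Step 1: if $\hat\theta_0\rightsquigarrow\hat\theta_1$, then a small active loop carries $\hat\theta_0$ exactly to $\hat\theta_1$.*

A vector with $\omega_\theta(X)\le0$ has the form $X=\Gamma(a-rb)$, where $a\perp\tilde\theta$, $r\ge0$ and $b=\tilde\theta/|\tilde\theta|^2$. By Lemma 1, the loop in (16) with $\varepsilon^2=hr/Q$ moves the estimate by $-hr\Gamma b+O(h^{3/2})$. Together with Lemma 5, this shows that the triples with $\omega_\theta(X)\le0$ are attainable.

Let $c$ be the given curve. Put $c_w=c+\chi w$, where $\chi$ is smooth, equals $1$ at the final time, and vanishes outside a short final interval. For $|w|\le\delta$, with $\delta$ small, $\omega_\theta(c_w')\le0$ still holds. Decomposing $c_w'$ as above shows that $c_w$ solves
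$$\hat\theta'=\Gamma(\hat\theta)\big(\Pi a_w(s)-r_w(s)\,\tilde\theta/|\tilde\theta|^2\big),\qquad r_w\ge0 .$$
By (E), a continuous family of small active loops carries $\hat\theta_0$ to $\hat\theta_1+w+\mathrm{err}(w)$, with $|\mathrm{err}|\le\delta$. Brouwer's theorem gives a solution of $w=-\mathrm{err}(w)$, which proves the claim.

Property (L) and the boundedness in Definition 1 now yield two facts.

**(K1)** $\hat\theta\rightsquigarrow\hat\theta$ never holds.

**(K2)** Every infinite chain $\hat\theta_0\rightsquigarrow\hat\theta_1\rightsquigarrow\cdots$ is bounded.

*Step 2: $\Gamma$ is symmetric and positive definite.* Let $P+P^\top\succ0$, and consider the field $X=-P\,\Gamma(\hat\theta)^{-\top}\tilde\theta$. Away from $\theta$ it satisfies $\omega_\theta(X)<0$. By (K2), its forward orbits are bounded.

Suppose an orbit had a limit point other than $\theta$. It would contain arcs of duration greater than one that begin and end arbitrarily near that point. A $C^1$-small change in the first unit of time closes such an arc while keeping $\omega_\theta(c')<0$, contrary to (K1). Thus every orbit converges to $\theta$.

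By the center-stable manifold theorem, all eigenvalues of $P\,\Gamma(\theta)^{-\top}$ have nonnegative real part. Let $P$ tend to $\pm J$, with $J$ skew-symmetric. This gives $\operatorname{tr}(J\,\Gamma(\theta)^{-\top})=0$ for every such $J$, so $\Gamma(\theta)$ is symmetric. Taking $P=I$ and using invertibility gives $\Gamma(\theta)\succ0$. The point $\theta$ was arbitrary.

In particular, $\omega_\theta$ is negative along every ray traversed toward $\theta$.

*Step 3: integrability.* Suppose $\omega_\theta\wedge d\omega_\theta\ne0$ at some point. In a small ball about it, take a short arc with $\omega_\theta(c')<0$. By Chow's theorem, its end is joined to its start by a curve on which $\omega_\theta$ vanishes. That curve followed by the arc contradicts (K1). Hence $\omega_\theta\wedge d\omega_\theta=0$.

The next argument, which finds a common integrating factor, is familiar from pencils of foliations [22]. Let $\alpha=\Gamma^{-1}d\hat\theta$, a vector of $p$ independent one-forms. Then $\omega_\theta=\tilde\theta^\top\alpha$, and the symmetry of $\Gamma$ gives $d\omega_\theta=\tilde\theta^\top d\alpha$. At a fixed $\hat\theta$, the vector $\tilde\theta$ is arbitrary, and $d\omega_\theta$ vanishes on $\ker\omega_\theta$. Identifying tangent vectors with $\mathbb R^p$ through $\alpha$, it follows that
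$$d\alpha(X,Y)\in\operatorname{span}\{X,Y\}.$$
For $X\ne0$, the map $d\alpha(X,\cdot)$ therefore acts on $\mathbb R^p/\mathbb RX$ as a scalar $\mu(X)$. This scalar equals $\operatorname{tr}d\alpha(X,\cdot)/(p-1)$, so $\mu$ is a smooth one-form. Antisymmetry gives $d\alpha(X,Y)=\mu(X)Y-\mu(Y)X$. That is,
$$d\alpha=\mu\wedge\alpha,\qquad d\omega_\theta=\mu\wedge\omega_\theta. \tag{17}$$

*Step 4: $d\mu=0$.* Differentiating (17) gives $d\mu\wedge\alpha_i=0$ for every $i$. If $p\ge3$, this forces $d\mu=0$.

Let $p=2$, and use polar coordinates about $\theta$. By Step 2, the integral curves of $\ker\omega_\theta$ are transverse to the rays. Near $\theta$, the logarithm of the radius along them has bounded derivative in the angle. Hence curves starting close to $\theta$ complete a full turn.

If such a curve returned to a different point of its ray, one could follow it outward and come back along the ray, contrary to (K1). So these curves are closed.

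Let $I$ assign to each point the radius at which its curve meets a fixed ray. On a punctured neighborhood of $\theta$, we have $dI=\varrho\,\omega_\theta$ with $\varrho>0$ smooth. By (17), $(d\log\varrho+\mu)\wedge\omega_\theta=0$. Thus $\mu$ integrates to zero around each closed curve. Applying Stokes' theorem and shrinking the curves gives $d\mu=0$ at $\theta$, which was arbitrary.

In either case, $\mu=-d\log\rho$ on $\mathbb R^p$ for a smooth $\rho>0$. By (17), the forms $\rho\alpha_i$ are closed. So $\rho\Gamma^{-1}$ is a Jacobian. Being symmetric and positive definite, it equals $\nabla^2\psi\succ0$ for some $\psi$. Moreover, $dD_\theta=\rho\,\omega_\theta$.

*Step 5: $D_\theta\to\infty$.* Suppose $D_\theta(\hat\theta_k)$ is bounded while $|\hat\theta_k|\to\infty$. Put $g_k=\nabla\psi(\hat\theta_k)$. For unit vectors $\xi$, convexity gives
$$g_k^\top\xi\le D_\theta(\hat\theta_k)+\psi(\theta+\xi)-\psi(\theta).$$
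So $g_k\to g$ along a subsequence. Choose $\hat\theta_0$ with $g_0=\nabla\psi(\hat\theta_0)\ne g$.

Replacing $\theta$ by $\theta+t(g-g_0)$ changes $D_\theta(\hat\theta_k)-D_\theta(\hat\theta_0)$ by $-t|g-g_0|^2+o(1)$. Make this replacement with $t$ large. Then there is $c_0<D_\theta(\hat\theta_0)$ such that $\{D_\theta\le c_0\}$ is unbounded.

The function $D_\theta$ has positive derivative along rays from $\theta$. Radial projection of a positive level set to the unit sphere is therefore an injective local diffeomorphism. A compact component would cover the sphere, which is connected, and the corresponding sublevel set would be bounded. Hence every component of every level above $c_0$ is unbounded.

Starting at $\hat\theta_0$, move far out along its level set, then slightly toward $\theta$, staying above the level $c_0$. Repeating this produces an unbounded chain, contrary to (K2). ∎

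### Proof of Theorem 2

*Necessity.* Theorem 1 gives (7) with $y=y(z,\hat\theta)$. The positive level sets of $D_\theta$ are radial graphs over the sphere, so they are connected. If $D_\theta(\hat\theta_1)>D_\theta(\hat\theta_0)>0$, moving along a level set and then along a ray shows that $\hat\theta_1\rightsquigarrow\hat\theta_0$. By Step 1 of the preceding proof and (L),
$$\text{no loop starting at }\hat\theta_0\ne\theta\text{ increases }D_\theta. \tag{18}$$

Suppose $y_j(z_1,\cdot)$ is not constant. Choose $\hat\theta_0$ at which both $y_j$ and $\nabla_{\hat\theta}y_j$ are nonzero. Choose a unit vector $\xi$ with $\nabla^2\psi(\hat\theta_0)\xi$ not parallel to $\nabla_{\hat\theta}y_j$. Put $\theta=\hat\theta_0-\xi/\beta$. Apply the inputs of a cycle through $z_1$ to (14), up to a time at which the cycle is at $z_1$. The resulting state $(z_a,\hat\theta_a)$ is within $O(\beta)$ of $(z_1,\hat\theta_0)$.

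Now use regressors $a\mathbf e_j^\top$ and neglect $F$ for the moment. The state moves along the flow of the $j$th column of $G$ through $z_a$, with flow parameter $s$, and
$$\dot s=a^\top\tilde\theta,\qquad\dot{\hat\theta}=-y_j[\nabla^2\psi]^{-1}a .$$
These velocities fill the kernel of $\Omega=y_j\,ds+dD_\theta$. Furthermore,
$$\Omega\wedge d\Omega=dD_\theta\wedge d_{\hat\theta}y_j\wedge ds\ne0$$
on a ball about $(0,\hat\theta_0)$ whose radius is independent of small $\beta$.

Fix $S>0$. For small $\beta$, Chow's theorem gives an input $a(t)$ that steers $(0,\hat\theta_a)$ to $(0,\hat\theta_a+\beta S\xi)$. Since $F$ does not depend on $\varphi$, scaling $a$ up and time down realizes this motion in (3) to any accuracy. It raises $D_\theta$ by $S\,\xi^\top\nabla^2\psi(\hat\theta_0)\xi+o(1)$ as $\beta\to0$.

Finish the cycle and return by Lemma 4. By (8), the other parts of the loop change $D_\theta$ by minus the supply of the cycle, up to $o(1)$. For large $S$, this contradicts (18). So $y$ is independent of $\hat\theta$, which proves (i) and (ii).

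For (iii), take a trajectory as described there, with supply bounded in absolute value by $c$. Fix $\theta$, choose $\hat\theta(0)$ with $D_\theta(\hat\theta(0))=c+1$, and solve (7) with $\varphi=\tilde\theta\,v^\top/|\tilde\theta|^2$. By (8), $D_\theta$ stays in $[1,2c+1]$. Thus $\hat\theta$ remains in a compact set that excludes $\theta$, and $\varphi$ is smooth and bounded. Since $\varphi^\top\tilde\theta=v$, this is a solution of (3), and universality gives $e\to0$.

*Sufficiency.* Every point of $U$ can be steered to $0$. By continuity and Lemma 4, nearby points can be steered there with locally bounded supply. So (6) shows that $V$ is bounded below on compact sets.

By (6) and (8), $V+D_\theta$ is nonincreasing. On a solution as in Definition 1, $D_\theta$ is therefore bounded. Hence $\hat\theta$ and $v=\varphi^\top\tilde\theta$ are bounded, and by (8) so is the supply. Condition (iii) gives $e\to0$. ∎

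### Proof of Theorem 3

Since $\kappa=u_d+\varphi^\top\hat\theta$ on the diagonal, $F$ vanishes at the operating point. With inputs $(v,u_d)$, the frozen system is feedback equivalent to two independent copies of the plant. Its linearization is therefore controllable. Either copy can wait at $x^*$, so $\mathcal C=\mathcal X\times\mathcal X$. With $v=0$, a stabilizing linear feedback for the reference gives a block triangular Hurwitz matrix. Thus Assumption 1 holds.

Take $V=\rho V_0$, with $V_0$ as constructed in the proof of Lemma 2. From any point of $\mathcal C$, set $v=0$, steer $x_d$ to $x^*$, and hold it there. Then $x\to x^*$, and Lemma 4 completes the return with arbitrarily small supply. By (6), $V\ge0$. Every point $(x_d,x_d)\in\mathcal C$ is reached along the diagonal with $v=0$, so $V(x_d,x_d)=0$. Monotonicity along the nominal closed loop is (6) with $v=0$.

If $B$ is invertible, then $\mathcal X=\mathbb R^n$. Applying (9) to a straight segment in $x$ gives (10). So $V$ is smooth and $y=B^\top\nabla_xV$. Since $V$ attains its minimum value $0$ on the diagonal,
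$$V(x_d+\delta,x_d)=\tfrac12\delta^\top M(x_d)\delta+O(|\delta|^3),\qquad M\succeq0 .$$
The terms of second order in $\dot V\le0$ give (11).

By (11), the transition matrix of $A_{cl}$ maps $\ker M$ at the start of a reference injectively into $\ker M$ at its end. References join any two points in both directions, so the rank of $M$ is constant.

At the operating point, $\partial y/\partial x=B^\top M$. The identity at the start of the proof of Lemma 2 then gives $q^\top B^\top MBq=\rho>0$. Hence the rank is nonzero, and it is full if $\partial y/\partial x$ is invertible. ∎
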